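# HANDICAPPING THE HARE AND THE TORTOISE: OPERATION COUNTS FOR EXACT SQUARED-ERROR AND ABSOLUTE-ERROR REGRESSION

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Portnoy and Koenker (1997) argued that preprocessing makes median regression cheaper than least squares in large samples. Their argument compares two upper bounds. We supply lower bounds for both estimators, with $n$ observations and a fixed number $p\ge2$ of parameters including an intercept. The model is a computation tree charging one unit for a two-operand arithmetic step, constant coefficients included, or for a comparison with a constant. Exact least squares requires at least $(3p-2)n-O(p^2)$ steps. In a regular iid linear model, preprocessing finds the exact $\tau$th regression quantile, with probability tending to one, in $(2p-1+\min(\tau,1-\tau)+o(1))n$ steps. When the data have positive continuous densities and no slope vanishes, this constant is optimal. Quantile regression is therefore strictly cheaper, in this model, than every exact least-squares algorithm. If multiplications by constants are charged separately, we prove the same ordering for the arithmetic count, but for the total count only with bounded covariates and small slopes.

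## 1. Introduction

Portnoy and Koenker (1997) proposed to compute a regression quantile by fitting a subsample, collecting the observations well above and well below that fit into two "globs," and solving the small problem that remains. For large $n$ the dominant cost is $\mathcal O_p(np)$, against $\mathcal O(np^2)$ for conventional least squares. Two questions are left open. How far can the $\mathcal O_p(np)$ term be reduced? And does Laplace's tortoise beat Gauss's hare, or only the usual algorithms for the hare? The second doubt is a real one. For every $\eta>0$, fast rectangular matrix multiplication computes least squares in $\mathcal O(np^{1+\eta})$ operations once $n$ is large enough; see Lotti and Romani (1983) and, for recent exponents, Uznański (2026).

For fixed $p$ both problems take linear time (Megiddo 1984, Zemel 1984), so the race is decided by constants. Without covariates the hare wins. A mean takes about $n$ additions, while the $\tau$th sample quantile takes about $(1+\min(\tau,1-\tau))n$ comparisons on average, by the algorithm of Floyd and Rivest (1975) and the lower bound of Cunto and Munro (1989). That lower bound allows no arithmetic, and we know of no counterpart for regression.

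For least squares, lower bounds are available for restricted classes of factorization algorithms (Demmel 2018) and for matrix-vector oracles (Braverman *et al.* 2020). For unrestricted programs, the elementary substitution and transcendence arguments described by Bürgisser, Clausen and Shokrollahi (1997) account for at most one multiplication and one addition per input, or $2np$ in all. We know of no earlier bound near $3np$.

In the model of Section 2 we obtain the following asymptotic costs per observation, for each fixed $p\geq2$.

| estimator | necessary | sufficient |
|---|---|---|
| least squares | $3p-2$ (Theorem 3.1) | $\mathcal O(p^{1+\eta})$ (known) |
| median regression | $2p-\frac12$ (Theorem 5.1) | $2p-\frac12$ (Theorem 4.1) |

The first row requires only that the data have a density. The second concerns programs that are exact with probability tending to one in an iid linear model, and its lower bound also requires positive densities and nonzero slopes. The algorithm attaining $2p-\frac12$ is essentially that of Portnoy and Koenker. The two lower bounds are our contribution. They show that the globbing strategy is optimal to first order, and that one covariate is enough to reverse the outcome of the race.

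## 2. Introduction to Operation Counts

The data are $(x_i,y_i)$, $i=1,\dots,n$, with $x_i\in\Re^p$ and $x_{i1}=1$. There are thus $np$ *entries*: the covariates $x_{i2},\dots,x_{ip}$ and the response $y_i$ in each row.

**2.1. Programs.** We use a version of the algebraic computation tree of Ben-Or (1983). Each entry starts in its own register. A *program* is a finite tree of instructions of two kinds. An *arithmetic step* fills a new register with

$$\frac{c_1vw+c_2v+c_3w+c_4}{c_5vw+c_6v+c_7w+c_8},\tag{2.1}$$

where $v,w$ are earlier registers, and $w$ may be absent. A *test* branches on whether $v>c$. The real constants belong to the instruction, so they may depend on the outcomes of earlier tests. Each leaf names $p$ output registers, and division by zero counts as failure.

The cost is the number of instructions executed. Thus a product, a quotient or a linear combination of two registers costs one unit, and a comparison of two registers costs two. As usual for trees, addresses and counters are not charged.

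At a leaf reached on a set of positive measure, every register is a rational function of the entries. Two rational functions that agree on a set of positive measure are identical.

**2.2. The statistical model.** Fix $p\ge2$ and $\tau\in(0,1)$. Write

$$\psi(r)=\tau-I(r<0),\quad \rho_\tau(r)=r\psi(r),\quad \tau_*=\min(\tau,1-\tau),\quad \tau^*=1-\tau_*.$$

Let $\hat\beta$ minimize $\sum\rho_\tau(y_i-x_i'b)$. We use two conditions.

**(A)** The rows are iid, with $y_i=x_i'\beta+u_i$. The covariates have a density on $\Re^{p-1}$, and $E|x_i|^3<\infty$. The error $u_i$ is independent of $x_i$, with distribution function $F$ and bounded continuous density $f$, where $F(0)=\tau$ and $f(0)>0$.

**(B)** Both densities are continuous and everywhere positive, and $\beta_2,\dots,\beta_p$ are nonzero.

For a $p$-element set $h$ of rows put

$$b(h)=X(h)^{-1}y(h),\qquad S(h)=\sum_{i\notin h}\psi(y_i-x_i'b(h))\,x_i .$$

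Under (A), almost surely no residual of $b(h)$ outside $h$ vanishes. By Koenker and Bassett (1978), some $b(h)$ is optimal, and then $S(h)=-X(h)'\xi$ with $\xi\in[\tau-1,\tau]^p$. The optimum is unique if $\xi$ is interior. This holds almost surely, because for fixed signs and $X(h)$ each $\xi_j$ is a nonconstant affine function of the other covariates. In particular,

$$\hat\beta=b(h)\quad\Longrightarrow\quad |S_k(h)|\le\sum_{i\in h}|x_{ik}|,\qquad k=1,\dots,p.\tag{2.2}$$

Condition (A) also gives $\max_i|x_i|=o_p(n^{1/3})$ and, with $D=Ex_ix_i'$, the standard representation (Koenker 2005, Chapter 4)

$$\sqrt n(\hat\beta-\beta)=Z+o_p(1),\qquad Z=\frac{D^{-1}}{f(0)\sqrt n}\sum_i x_i\psi(u_i).\tag{2.3}$$

**2.3. Trails and forks.** Both lower bounds begin by counting how often registers are reused, in the spirit of Schnorr's (1974) bound for Boolean circuits.

Fix a leaf and designate its *sinks*. These will be the $p$ outputs in Section 3 and the tests in Section 5. Discard the arithmetic steps that feed no sink. Let $\nu(v)$ be the number of *uses* of register $v$, as an operand or by a sink, counted with multiplicity. Call $v$ a *fork* if $\nu(v)\ge2$, and put

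$$\varphi=\sum_{\nu(v)\ge1}(\nu(v)-1).$$

Suppose that there are $a$ retained arithmetic steps, $t$ sinks and $U$ unused entries. Then $np-U+a$ registers account for at most $2a+t$ uses, so

$$a+t\ge np-U+\varphi.\tag{2.4}$$

Now place a token on each used entry and go through the retained steps in order. If an operand carries a token and has no other use, move the token to the result. If two tokens arrive at the same result, call their entries a *pair* and remove both tokens. The registers visited by an entry's token form its *trail*, and the last of them is its *outlet*. Three facts follow from the construction.

(i) Trails are disjoint, except that the members of a pair share their outlet. The outlet of an unpaired entry is either a fork or a register whose only use is by a sink.

(ii) An entry affects the sinks, and the retained registers off its trail, only through its outlet.

(iii) The outlet of a pair is a ratio of polynomials of degree at most one in each member of the pair. The coefficients are functions of the operands supplied from outside the two trails, and these operands do not depend on the pair.

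For (ii), note that each register of a trail before the outlet is used only to compute the next one. For (iii), apply (2.1) along the two trails.

## 3. Computational Complexity of Least Squares

We bound $\varphi$ by counting the free parameters in the Jacobian of the estimator. Parameter counting goes back to Motzkin (1955) and Belaga (1958). Savage (1974) applied it to linear forms, and it underlies the notion of Jacobian scarcity in Griewank and Walther (2008). The backward derivative recursion below is that of Baur and Strassen (1983). The additional observation here is that about $np$ forks are needed to supply parameters, while about $n(p-2)$ further forks must exist that supply none.

**Theorem 3.1.** *Let $n>p\ge2$. If a leaf returns $b=(X'X)^{-1}X'y$ on a set of data of positive Lebesgue measure, then the path to it contains at least*

$$(3p-2)n-\tfrac12p(p+7)$$

*arithmetic steps.*

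**Proof:** Let $K$ be the field of real rational functions of the entries. It has transcendence degree $np$ over $\Re$, and the outputs equal $b$ in $K^p$. Put $G=X'X$ and $r_i=y_i-x_i'b$, and let $e_k$ be the $k$th unit vector. Differentiating the normal equations gives

$$G\frac{\partial b}{\partial y_i}=z_{i1},\qquad G\frac{\partial b}{\partial x_{ik}}=-b_kz_{ik}\quad(k\ge2),\tag{3.1}$$

where

$$z_{i1}=x_i,\qquad z_{ik}=x_i-(r_i/b_k)e_k .$$

The $np$ vectors $z_{ik}$ all have first coordinate one, and they are distinct in $K^p$. Within a row this holds because $r_i\neq0$ in $K$. Across rows it follows by evaluating at data with distinct $x_i$, zero residuals and nonzero slopes. Hence the columns of the Jacobian are nonzero and no two are proportional.

Let $K_0$ be generated over $\Re$ by the entries of $G$ and $b$. Its transcendence degree is at most $p(p+3)/2$. The difference of any two of $z_{i1},\dots,z_{ip}$ determines $r_i$ over $K_0$. Either vector then determines $x_i$, and $y_i=r_i+x_i'b$. Therefore

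$$K_0(z_{ik},z_{il})=K_0(x_i,y_i)=K_0(z_{i1},\dots,z_{ip})\qquad(k\ne l).\tag{3.2}$$

Take the outputs as sinks. Visit the retained registers in reverse order of creation, entries last, and define $\lambda_v\in K^p$ as a sum with one term for each use of $v$. A use as the $k$th output contributes $e_k$. A use as an operand of the step producing $w$ contributes $\lambda_w$ times the partial derivative of that step in that operand.

By the chain rule, $\lambda_v$ for an entry $v$ is its column of the Jacobian. It is also a scalar multiple of the vector $\lambda$ at the entry's outlet. So no entry is unused and there are no pairs. The $np$ outlets are distinct, and all but at most $p$ of them are forks.

Start with $K_0$ and, on visiting $v$, adjoin the ratios of the coordinates of $\lambda_v$, adjoining nothing if $\lambda_v=0$. Each of the $\nu(v)$ terms of $\lambda_v$ is an element of $K$ times a vector over the current field. The new ratios depend only on the ratios of these $\nu(v)$ multipliers. Thus the transcendence degree rises by at most $\nu(v)-1$.

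At an outlet, (3.1) shows that what we adjoin is precisely the corresponding $z_{ik}$. By (3.2) the final field is $K$. Also by (3.2), once two outlets of a row have been visited, its other $p-2$ outlets add nothing. At least $n(p-2)-p$ forks therefore contribute zero, although their allowance $\nu(v)-1$ is at least one. Consequently

$$np\le\tfrac12p(p+3)+\varphi-\{n(p-2)-p\}.$$

Substituting this in (2.4), with $t=p$ and $U=0$, gives the result. ∎

**Remark.** The proof charges nothing for tests, and it remains valid if a step may compute any rational function of two registers. It says nothing about approximate least squares.

## 4. Preprocessing for Quantile Regression

We now count the operations in the strategy of Portnoy and Koenker. For the two small subproblems we use the algorithm of Zemel (1984). It minimizes a linear function plus a sum of $m$ maxima of pairs of affine functions, in a fixed number of variables, with $\mathcal O(m)$ arithmetic operations and comparisons.

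**4.1. Implementation.** Let $\delta_n=n^{-1/7}$.

1. Compute the regression quantile of the first $\lceil n/\log n\rceil$ rows. Round it by bisection, using $\mathcal O(\log n)$ tests, to a point $\bar b$ of $n^{-1}\mathbb Z^p\cap[-n,n]^p$. The coordinates of $\bar b$ are now available as constants.
2. For each row form $y_i-\sum_{k\ge2}\bar b_kx_{ik}$. Classify the row as high, middle or low by testing this value against $\bar b_1\pm\delta_n$. Test the upper threshold first if $\tau\le\frac12$, and the lower one first otherwise.
3. Sum the $x_i$ of the high rows into $x_H$, and those of the low rows into $x_L$. The first coordinates of these sums are already determined by the test outcomes.
4. Minimize $\sum_{\rm middle}\rho_\tau(y_i-x_i'b)-\tau x_H'b+(1-\tau)x_L'b$.

**Theorem 4.1.** *Under (A), this program returns $\hat\beta$ with probability tending to one, at cost $(2p-1+\tau_*)n+o_p(n)$.*

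**Proof:** By (2.3), both $\bar b-\beta$ and $\hat\beta-\beta$ are $\mathcal O_p(\sqrt{\log n/n})$. Hence $x_i'(\bar b-\beta)$ and $x_i'(\hat\beta-\beta)$ are $o_p(\delta_n)$, uniformly in $i$. With probability tending to one, every high row therefore has a positive residual at $\hat\beta$ and every low row a negative one. Near $\hat\beta$ the convex objective in step 4 then differs from the full objective by a constant, so $\hat\beta$ is its unique minimizer.

With probability tending to one all middle rows have $|u_i|\le2\delta_n$, so steps 1 and 4 cost $o_p(n)$. Step 2 uses $p-1$ arithmetic steps and one test per row, with a second test for $\tau_*n+o_p(n)$ rows. Step 3 uses $(p-1)n+o_p(n)$ steps. ∎

With Theorem 3.1 this decides the race.

**Corollary 4.2.** *Under (A), in the model of Section 2.1, with probability tending to one this program returns $\hat\beta$ at a cost at least $(p-1-\tau_*-o(1))n$ below that of any program which returns the exact least-squares estimate with probability tending to one.*

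Since $p-1-\tau_*\ge\frac12$, the margin is positive for every $p\ge2$ and every $\tau$.

**4.2. Charging for constant multipliers.** A stricter convention permits only $+,-,\times,\div$ as arithmetic steps. Both of our lower bounds continue to hold. The program above then uses $3p-3$ arithmetic operations per row, still fewer than least squares requires, together with $1+\tau_*$ tests. To win on the total count we need a further assumption.

**Proposition 4.3.** *Assume (A), that $|x_{ik}|\le1$, and that $\|f\|_\infty\max_{k\ge2}|\beta_k|\le B$ for a known $B$. Under the stricter convention $\hat\beta$ can be found, with probability tending to one, at total cost at most $(2p+1+4p\sqrt B)n+o_p(n)$. This is below the least-squares bound when $p(1-4\sqrt B)>3$.*

**Proof:** Let $J=\lfloor2p\sqrt B\rfloor+1$. Round the slopes of $\bar b$ to multiples of $\max_{k\ge2}|\bar b_k|/J$. The sum $\Delta$ of the absolute rounding errors satisfies $\|f\|_\infty\Delta\le pB/(2J)+o_p(1)$.

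Grouping coefficients of equal absolute value, we can form a coarse residual with at most $p-1$ additions and $J$ multiplications. Two tests, against $\bar b_1\pm(\Delta+\delta_n)$, classify every row except some with $|u_i|\le2\Delta+o_p(1)$. These make up a fraction at most $2pB/J+o_p(1)$, and each is classified by step 2 with at most $2p$ further operations. Including step 3, the cost per row is at most $2p+J+4p^2B/J+o_p(1)$. ∎

## 5. Computational Complexity of Quantile Regression

The program of Section 4.1 uses each covariate twice, once in a residual and once in a glob, and it tests a fraction $\tau_*$ of the residuals twice. We now show that none of this duplication can be avoided.

**Theorem 5.1.** *Assume (A) and (B). For every $\varepsilon>0$, uniformly over programs,*

$$\mathbf P\{\text{the output is }\hat\beta\text{ and the cost is at most }(2p-1+\tau_*-\varepsilon)n\}\to0 .$$

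By uniformity the same is true of randomized programs. The idea of the proof is that a cheap program leaves so much randomness in $S(h)$ that (2.2) is unlikely to hold.

Write $Q(Y;\delta)=\sup_c\mathbf P\{c\le Y\le c+\delta\}$. We use the Kolmogorov–Rogozin inequality (Rogozin 1961): for independent real $Y_j$ and $0<\delta\le\lambda$,

$$Q\Big(\sum Y_j;\lambda\Big)\le\frac{C\lambda}{\delta}\Big\{\sum\big(1-Q(Y_j;\delta)\big)\Big\}^{-1/2},\tag{5.1}$$

where $C$ is an absolute constant.

**Proof of Theorem 5.1:** We need only consider leaves that meet the cost bound and return $\hat\beta$ with positive probability. There are at most $4^{pn}$ of them. At each one the output equals $b(h)$ identically for a single $h$, so the leaf can be correct only when (2.2) holds for that $h$.

Take the tests as sinks. Call an unpaired entry *solitary* if the only use of its outlet is a test. Suppose that $U$ entries are unused, $V$ are paired, and $O_x$ covariates and $O_y$ responses are solitary. All remaining entries have distinct forks as outlets. By (2.4),

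$$\text{cost}\ge2np-2U-V-O_x-O_y .$$

Since $2p-1+\tau_*=2p-\tau^*$, each of our leaves satisfies at least one of

$$\text{(I)}\quad 2U+V+O_x\ge\varepsilon n/2,\qquad\qquad\text{(II)}\quad O_y\ge(\tau^*+\varepsilon/2)n .$$

Let $\mathcal B$ be a closed ball about $\beta$ on which no slope vanishes. We may discard the event, of probability $o(1)$, that $\hat\beta\notin\mathcal B$ or $\max|x_i|>n^{1/3}$. We treat the two kinds of leaf in turn.

**5.1. Leaves satisfying (I).** Fix such a leaf and pair off its unused entries arbitrarily. A *cell* is a pair of either kind, or a solitary covariate. There are at least $\varepsilon n/8-1$ cells. Each cell meets at most two rows, and each row meets at most $p$ cells. For large $n$ we can therefore choose $m=\lfloor\varepsilon n/(20p)\rfloor$ cells in mutually disjoint rows outside $h$. Number them with the unused pairs first and the rest in the order in which their outlets are computed.

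Attach a *summary* $g_j$ to the $j$th cell. For a solitary covariate it is the outcome of its test. For a pair it is the value of the outlet. If the pair is unused, or if the function in fact (iii) is constant, take the second member of the pair as the summary instead. The instructions on the path define these variables almost everywhere on the sample space, whether or not the leaf is reached.

Let $\mathcal G_j$ be generated by all entries outside the chosen cells and by $g_1,\dots,g_j$. By facts (i)–(iii), given $\mathcal G_{j-1}$ the summary $g_j$ is a function of the $j$th cell alone, of the form treated in Lemma A.1. Later summaries depend on that cell only through $g_j$. It follows by induction that the cells are independent given $\mathcal G_m$, and that the conditional law of the $j$th cell is its law given $\mathcal G_j$.

Both $b(h)$ and the event of reaching the leaf are $\mathcal G_m$-measurable. Moreover,

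$$S(h)=W_1+\dots+W_m+(\text{a }\mathcal G_m\text{-measurable vector}),$$

where $W_j$ is the contribution of the rows meeting cell $j$.

Call a law on $\Re^p$ *$\delta$-tight* if every coordinate has $Q(\cdot\,;\delta)>1-\delta$. Call cell $j$ tight if the law of $W_j$ given $\mathcal G_j$ is $\delta$-tight. Let $\omega_j$ denote the other entries in the rows of cell $j$. On $\{b(h)\in\mathcal B\}$, Lemma A.1 gives

$$\mathbf P\{\text{cell }j\text{ is tight}\mid\mathcal G_{j-1}\}\le q_\delta(\omega_j),\qquad Eq_\delta(\omega_j)\le\eta(\delta),$$

where $\eta(\delta)\to0$ as $\delta\to0$. The $\omega_j$ are independent and $\mathcal G_0$-measurable. Hence

$$\mathbf P\{b(h)\in\mathcal B,\text{ and at least }m/2\text{ cells are tight}\}\le2^m\eta(\delta)^{m/2}.$$

Fix $\delta$ so small that $4^{pn}2^m\eta(\delta)^{m/2}\to0$. We may then discard this event for all leaves at once.

If fewer than $m/2$ cells are tight, there is a coordinate $k$ for which at least $m/(2p)$ of the $W_{jk}$ have conditional concentration $Q(\cdot\,;\delta)\le1-\delta$. By (5.1),

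$$\mathbf P\{|S_k(h)|\le pn^{1/3}\mid\mathcal G_m\}=\mathcal O(n^{-1/6}),$$

uniformly over leaves. Outside the discarded events, the probability of reaching the leaf and being correct is therefore $\mathcal O(n^{-1/6})$ times the probability of reaching it. The sum over leaves tends to zero.

**5.2. Leaves satisfying (II).** Here we follow the reasoning familiar from selection: a single test made before the answer is known can settle an observation on only one side.

Run the program for at most $2pn$ instructions. A test *exposes* $y_i$ if it is the first test whose operand is $y_i$ or is computed from $y_i$. Let $\mathcal F_j$ be generated by $X$, the first $j-1$ test outcomes, and the responses exposed by those tests. Given $\mathcal F_j$, the next test is determined, and the unexposed responses are independent with their original conditional laws $P_i=\mathcal L(y_i\mid x_i)$.

Call a test *simple* if it exposes exactly one response, and let $n_1$ be the number of simple tests. If test $j$ is simple and exposes $y_i$, it asks whether $y_i\in I$ for some $\mathcal F_j$-measurable set $I$. For a set $J$ define

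$$\alpha_i(J,b)=\min\big\{P_i(J\cap(-\infty,x_i'b)),\ P_i(J\cap(x_i'b,\infty))\big\}.$$

Put $\kappa=n^{-3/4}$. An outcome $J\in\{I,I^c\}$ is *decisive* for $b$ if $\alpha_i(J,b)\le\kappa$. The test is *aligned* with $b$ if $F(x_i'(b-\beta))$ is within $\kappa$ of $P_i(I)$ or of $P_i(I^c)$.

Let $\Gamma$ be the set of points of $n^{-2}\mathbb Z^p$ within $n^{-2/5}$ of $\beta$. For $b\in\Gamma$ we have $F(x_i'(b-\beta))=\tau+o(1)$ uniformly, since $|x_i|\le n^{1/3}$. A decisive outcome therefore has probability at most $\tau^*+o(1)$. If both outcomes are decisive, their small parts must lie on opposite sides of $x_i'b$, and so the test is aligned with $b$.

An unaligned simple test thus ends decisively with conditional probability at most $\tau^*+o(1)$. By Azuma's inequality, the number that do so exceeds the sum of these conditional probabilities by $n^{2/3}$ with probability at most $\exp(-n^{1/3}/(4p))$. The set $\Gamma$ has polynomial size, so a union bound covers all $b\in\Gamma$.

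Let $b^*$ be the lattice point nearest to $\hat\beta$. It lies in $\Gamma$ with probability tending to one, and by Lemma A.2 only $o_p(n)$ simple tests are aligned with it. Also $|\alpha_i(J,b^*)-\alpha_i(J,\hat\beta)|=\mathcal O(n^{-5/3})$, uniformly in $i$ and $J$. Consequently

$$\#\{\text{simple tests whose outcome }J\text{ has }\alpha_i(J,\hat\beta)\le\kappa/2\}\le\tau^*n_1+o_p(n).\tag{5.2}$$

At a leaf satisfying (II), each solitary response is exposed by its own test, and these tests are distinct. At most $(n-n_1)/2$ of them can fail to be simple. Since $\tau^*\ge\frac12$, at least $\tau^*n_1+\varepsilon n/2$ of them are simple.

For a solitary $y_i$, let $J_i$ be the set of its values that give the outcome recorded at the leaf, the other entries being fixed. By (5.2), outside a single event of probability $o(1)$, a correct answer at such a leaf implies

$$\alpha_i(J_i,b(h))>\kappa/2\quad\text{for at least }\varepsilon n/4\text{ solitary responses outside }h.\tag{5.3}$$

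Now fix the leaf, and condition on all entries except its solitary responses outside $h$. By fact (ii) this fixes the sets $J_i$ for these responses and the outcomes of all other tests. It also fixes $b(h)$ and the truth of (5.3). Given further that the leaf is reached, these responses are independent with laws $P_i(\cdot\mid J_i)$.

Under (5.3), at least $\varepsilon n/4$ terms of $S_1(h)$ take each of the values $\tau$ and $\tau-1$ with probability greater than $\kappa/2$. But (2.2) requires $|S_1(h)|\le p$. By (5.1) this has conditional probability $\mathcal O((n\kappa)^{-1/2})=\mathcal O(n^{-1/8})$. Summing over leaves completes the proof. ∎

**Remark.** The condition on the slopes cannot simply be dropped. If only $q$ slopes are nonzero, setting pilot slopes of absolute value below $n^{-1/3}$ to zero reduces the constant in Theorem 4.1 to $p+q+\tau_*$.

## 6. Conclusions

Under (A) and (B), in the computation tree model used here, exact median regression costs $2p-\frac12$ steps per observation. No refinement of the subsampling, the confidence bands or the inner solver can lower that figure. Exact least squares costs at least $3p-2$. Asymptotically in $n$, the ratio of the two optimal costs lies between $(6p-4)/(4p-1)$ and $\mathcal O(p^\eta)$, for every $\eta>0$. The tortoise does win, though not by the factor $p$ that a comparison with conventional least squares suggests.

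We have not determined the exact cost of least squares. Under the stricter convention of Section 4.2, with tests charged in full and slopes unrestricted, our bounds also leave room for the hare to lead by up to $\tau_*\le\frac12$ operations per observation. Raising $3p-2$ to $3p-1$ under that convention would remove this possibility.

## Appendix A.

Consider a cell, that is, a single covariate or a pair of entries. Let $\omega$ be the other entries in the one or two rows that it meets, and let $W_b=\sum\psi(y_i-x_i'b)x_i$, summed over those rows. A summary of a single covariate is any Borel function of it with at most two values. A summary of a pair is any nonconstant ratio of polynomials of degree at most one in each member.

**Lemma A.1.** *Under (A) and (B) there are measurable functions $q_\delta$, with $Eq_\delta(\omega)\to0$ as $\delta\to0$, such that for almost every $\omega$, every $b\in\mathcal B$ and every summary $g$,*

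$$\mathbf P\{\mathcal L(W_b\mid\omega,g)\text{ is }\delta\text{-tight}\mid\omega\}\le q_\delta(\omega).$$

There are finitely many shapes of cell, so a single bound $\eta(\delta)$ on these expectations serves for all of them.

**Proof:** Take $\delta<\frac12$. All probabilities are conditional on $\omega$. For almost every $\omega$ the cell has a continuous positive density.

Suppose that the cell is a single covariate $s=x_{ik}$. The $k$th coordinate of $W_b$ is $\tau s$ or $(\tau-1)s$, so its concentration at scale $\delta$ is at most $2Q(s;\delta/\tau_*)$. A value of $g$ giving a tight law has probability at most twice this. We may therefore take $q_\delta=8Q(s;\delta/\tau_*)$, which tends boundedly to zero.

For a pair, let $q_\delta$ be the supremum of the stated probability over $b$ and $g$. As a supremum of Borel functions over a Euclidean parameter, it is universally measurable. It suffices to show that $q_\delta(\omega)\to0$ almost everywhere. When the pair is $(y_i,y_j)$ we may assume $x_i\ne x_j$.

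If convergence fails, there are $\theta>0$, $\delta_l\to0$, $b_l\to b\in\mathcal B$, summaries $g_l$ and sets $E_l$ such that

$$\mathbf P\{g_l\in E_l\}\ge\theta,\qquad \mathbf P\{g_l\in E_l,\ \|W_{b_l}-w_l(g_l)\|_\infty>\delta_l\}\le p\delta_l,\tag{A.1}$$

where $w_l$ is the coordinatewise conditional median.

Replacing $g_l$ by an invertible Möbius function of itself does not change the conditioning. We may therefore take the coefficient vectors of its numerator and denominator to be orthonormal in $\Re^4$. Along a subsequence they converge, and the limiting ratio $g$ is nonconstant. Name the entries $(s,t)$ so that $g$ depends on $t$, choosing $s$ to be a covariate when this is possible.

For real $M$, let $T_l^M(s,t)=(s+M,t')$, where $t'$ solves

$$g_l(s+M,t')=g_l(s,t).$$

Define $T^M$ likewise from $g$. For all but finitely many $s$, the function $g(s,\cdot)$ is an invertible Möbius map. So $T^M$ is injective with nonzero Jacobian off a closed null set. On each compact subset of the complement, $T_l^M$ is injective for large $l$ and converges to $T^M$ together with its first derivatives. Since the density is continuous and positive, a change of variables shows that $\mathbf P(A_l)\to0$ implies $\mathbf P\{T_l^M(s,t)\in A_l\}\to0$.

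The maps $T_l^{\pm M}$ preserve $g_l$. By (A.1), both $W_{b_l}\circ T_l^{\pm M}$ therefore lie within $2\delta_l$ of $W_{b_l}$ with probability at least $\theta-o(1)$. Now $W_b$ is jointly continuous in $(b,s,t)$ wherever no residual vanishes. Since the slopes of $b$ are nonzero, this holds for almost every $(s,t)$. Letting $l\to\infty$ gives

$$\mathbf P\{W_b\circ T^M=W_b=W_b\circ T^{-M}\}\ge\theta\qquad\text{for every }M.\tag{A.2}$$

We show that, for almost every $(s,t)$, this event fails for all large integers $M$. That contradicts (A.2).

First let $s=x_{ik}$. The contribution of row $i$ to coordinate $k$ of $W_b\circ T^M$ has absolute value at least $\tau_*|s+M|$. The contribution of a second row $j$ is bounded unless $t=x_{jk}$. In that case both contributions have the form $z\psi(c-b_kz)$, with $c$ fixed for each row. After multiplication by $\operatorname{sgn}b_k$, this function is bounded above and tends to $-\infty$ as $|z|\to\infty$. In every case coordinate $k$ diverges.

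Next let $s=y_i$. Then either $t$ is another response $y_j$, or $g$ does not depend on $s$ and $t'=t$. For large $M$ the residual of row $i$ has opposite signs under $T^M$ and $T^{-M}$. The difference $W_b\circ T^M-W_b\circ T^{-M}$ is thus $x_i$ or, when $t=y_j$, possibly $x_i\pm x_j$. None of these vanishes. ∎

**Lemma A.2.** *Under (A), the number of simple tests aligned with $b^*$ is $o_p(n)$, uniformly over programs.*

**Proof:** Fix $\gamma>0$. At most $\gamma n+1$ simple tests leave fewer than $\gamma n$ responses unexposed. Consider any other simple test, say test $j$ exposing $y_i$, and put $a=x_i/|x_i|$.

When $b^*\in\Gamma$ and $\max|x_l|\le n^{1/3}$, we have $|x_i'(b^*-\beta)|\le n^{-1/15}$. Since $f$ is bounded below near zero, alignment confines $\sqrt n\,x_i'(b^*-\beta)$ to two $\mathcal F_j$-measurable intervals of length $\mathcal O(n^{-1/4})$.

Fix $\theta>0$. By (2.3), $|\sqrt n(b^*-\beta)-Z|\le\theta$ with probability tending to one. On this event, because $|x_i|\ge1$, alignment confines $a'Z$ to two $\mathcal F_j$-measurable intervals of length $3\theta$.

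Each hyperplane through the origin has probability zero under the law of $x_l$. By compactness of the sphere and the uniform law of large numbers for slabs, there is $c=c(\gamma)>0$ such that the following holds with probability tending to one: for every unit vector $a$, at most $\gamma n/2$ rows have $|a'D^{-1}x_l|<cf(0)$.

For such a design, given $\mathcal F_j$, the variable $a'Z$ is a constant plus a sum of independent terms. At least $\gamma n/2$ of these take two values at least $cn^{-1/2}$ apart, with probabilities $\tau$ and $1-\tau$. By (5.1) with $\delta=cn^{-1/2}/2$, the two intervals have conditional probability at most $C_\tau\theta/(c\sqrt\gamma)$.

There are at most $n$ simple tests. Outside an event of probability $o(1)$, the expected number aligned with $b^*$ is therefore at most

$$\gamma n+1+C_\tau\theta n/(c\sqrt\gamma).$$

Apply Markov's inequality, and let $\theta\to0$ and then $\gamma\to0$. ∎
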